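\documentclass[amsmath,amssymb,pre]{revtex4}
\usepackage{amsthm}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Quasi-monotonicity of the nonadiabatic entropy production for Markov dynamics: \\ A dynamical activity approach}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The nonadiabatic entropy production rate $\sigma$, the rate of decay of the relative entropy with respect to the steady state, need not decrease along a Markovian master equation. We determine, up to a universal constant, by how much it can increase. For an irreducible time-independent generator on finitely many states and a strictly positive initial distribution, $\sigma(t)\le C(1+\chi^2)[M+\ln^2(2+\chi)]\,\sigma(0)$ at all times. Here $M$ is the initial range of $\ln(p_i/p_i^\ast)$, and $\chi$ is the asymmetry of the steady cross-correlations, which is at most the largest cycle affinity over $2\pi$. The constant depends neither on the number of states nor on the time scales, and for every $M$ and $\chi$ suitable generators attain this order. Under detailed balance the worst factor is asymptotic to $M/4$ for large $M$. The upper bound follows from an inequality, optimal in the same sense, by which the initial Donsker-Varadhan functional (dynamical activity) controls $\sigma$ at all later times. If all transitions are bidirectional, the activity is itself monotone up to a similar factor, which also involves the largest steady force. For reversible diffusions on compact manifolds we obtain a curvature-free bound on the growth of the Fisher information.
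\end{abstract}

\maketitle

\section{Introduction}

A system relaxing close to equilibrium dissipates less and less as time goes on. A long-standing aim of nonequilibrium thermodynamics is to find what remains of this principle when the steady state carries currents, or when the system starts far from it \cite{glans,schnak,jiuli}. For Markov processes two quantities have been candidates for such a principle: the nonadiabatic entropy production rate \cite{hatano,esposito} and the dynamical activity \cite{maes1,maes2}.

We consider a master equation $\dot p=Wp$ on $n$ states, with irreducible time-independent rates $w_{ij}$ from $j$ to $i$ and steady state $p^\ast$. The initial distribution is always strictly positive. Let $h_i=\ln(p_i/p_i^\ast)$, and let $H=\sum_ip_ih_i$ be the relative entropy. The two candidates are
\be
\sigma=-\dot H=\sum_{i\ne j}w_{ij}p_j\,\phi(h_i-h_j),\qquad \phi(s)=e^s-1-s, \label{eq:sigma}
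\ee
and the Donsker-Varadhan functional \cite{dv}
\be
D=\sup_{G>0}\ \sum_{i\ne j}w_{ij}p_j\Big(1-\frac{G_i}{G_j}\Big). \label{eq:D}
\ee

Polettini and Esposito \cite{pe} showed that neither is monotone, even arbitrarily close to a nonequilibrium steady state. Far from the steady state, monotonicity also fails under detailed balance \cite{caputo,maes2}. The violations found in Ref.~\cite{pe} were brief and finely tuned, and its authors asked whether the principles might still hold for practical purposes. We study a quantitative form of that question: how large can $\sigma(t)/\sigma(0)$ be?

The usual way to compare dissipation at two times is through curvature. A lower bound $\kappa$ gives a factor $e^{-2\kappa t}$ \cite{bakry,caputo}; see Ref.~\cite{nagase} for a recent version for the Maes-Neto\v cn\'y excess entropy production of driven Langevin systems. For $\kappa<0$ this factor grows without limit. Auconi and Ito \cite{auconi,auconiito} constrained $\ddot H$ near the steady state by the steady entropy production. Their bounds are instantaneous, and contain kinetic factors.

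Our bounds contain two dimensionless numbers. The first measures the distance from the steady state,
\be
M=\max_ih_i(0)-\min_ih_i(0).
\ee
Since $e^{tW}$ preserves positivity and fixes $p^\ast$, the interval spanned by the $h_i(t)$ can only shrink. The second measures the distance of the steady state from equilibrium. In terms of the steady fluxes $T_{ij}=w_{ij}p_j^\ast$, put
\be
\Gamma(a)=\sum_{i\ne j}T_{ij}(a_i-a_j)^2,\qquad \Omega(a,c)=\sum_{i\ne j}T_{ij}(a_ic_j-a_jc_i).
\ee
The {\it asymmetry} $\chi$ is the least number such that, for all real $a,c$,
\be
|\Omega(a,c)|\le\chi\sqrt{\Gamma(a)\Gamma(c)}. \label{eq:chi}
\ee
It vanishes exactly under detailed balance. Probabilists know Eq.~(\ref{eq:chi}) as the sector condition, which is used for instance to compare capacities \cite{landim}. Ohga, Ito and Kolchinsky \cite{ohga} identified $\chi$ as the largest normalized asymmetry of short-time cross-correlations. They proved that $\chi\le\max\tanh(\mathcal A_c/2n_c)\cot(\pi/n_c)$, the maximum being over simple cycles of length $n_c$ and affinity $\mathcal A_c$. With $\mathcal A$ the largest affinity, this gives
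\be
\chi\le\min\{\mathcal A/2\pi,\ \cot(\pi/n)\}. \label{eq:oik}
\ee

\subsection{Results and plan of the paper}

Below, $c$ and $C$ denote positive universal constants when they appear as prefactors. We do not optimize them. The first result is that the initial activity controls the nonadiabatic entropy production rate at all later times.

\begin{theorem}\label{th:main}
For every $\epsilon>0$ there is a constant $C_\epsilon$ such that, for every finite irreducible generator, every strictly positive initial distribution and every $t\ge0$,
\be
\sigma(t)\le\big[(1+\epsilon)M+C_\epsilon\ln^2(2+\chi)\big]\,D(0). \label{eq:main}
\ee
The coefficient of $M$ cannot be made smaller than $1$, and $\ln^2(2+\chi)$ cannot be replaced by a function that is $o(\ln^2\chi)$.
\end{theorem}

By Eq.~(\ref{eq:oik}), every $n$-state system thus obeys $\sigma(t)\le C(M+\ln^2n)D(0)$, however strongly it is driven.

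Let $R(M,\chi)$ be the supremum of $\sigma(t)/\sigma(0)$ over all times, all finite irreducible generators with asymmetry at most $\chi$, and all $p(0)\ne p^\ast$ for which $h(0)$ has range at most $M$.

\begin{theorem}\label{th:R}
For all $M>0$ and $\chi\ge0$,
\be
c\le\frac{R(M,\chi)}{(1+\chi^2)\big[M+\ln^2(2+\chi)\big]}\le C. \label{eq:R}
\ee
Under detailed balance, $R(M,0)/M\to1/4$ as $M\to\infty$.
\end{theorem}

Since the range of $h$ does not increase, the upper bounds hold between any two times. Thus $\sigma$ is nonincreasing up to a factor that, at given $M$ and $\chi$, no separation of time scales and no number of states can enlarge.

In the linear regime $M\to0$, the upper bound is a semigroup estimate of the known type $K\ln K$, with $K$ a resolvent constant \cite{schwenninger,hytonen}. Comparing $\sigma$ with its quadratic approximation extends such an estimate to finite $M$ at the cost of a factor $e^M$. Most of our work goes into replacing this exponential factor by an additive term $M$.

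In Sec.~\ref{example} we give an example with growth $(1+\chi^2)M/4$. The upper bounds are proved in Sec.~\ref{theory}. We bound the growth of the activity in Sec.~\ref{dyn}. In Sec.~\ref{linear} we show that in the linear regime and near equilibrium $R-1$ is of order $\chi^2$. Section \ref{fisher} deals with diffusions. The appendices prove that the logarithm is necessary.

\subsection{\label{example}Example}

Consider two end states $0$ and $\ell$, joined by two lanes of states $(k,\pm)$, $0<k<\ell$. We identify $(0,\pm)$ with $0$ and $(\ell,\pm)$ with $\ell$. Given $\chi>0$, prescribe the balanced steady fluxes
\be
(k,+)\xrightarrow{\ 1\ }(k+1,+),\qquad (k+1,-)\xrightarrow{\ 1\ }(k,-),\qquad (k,\pm)\xrightarrow{\ \chi^{-2}\ }(k,\mp).
\ee
This is a persistent walk, as in Ref.~\cite{dhn}. Give steady weight $\delta$ to each inner state, split the rest equally between the ends, and set $w_{ij}=T_{ij}/p_j^\ast$.

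To bound the asymmetry, write $a_{k,\pm}=\bar a_k\pm\hat a_k$, with $\hat a_0=\hat a_\ell=0$. Then
\begin{align*}
\Gamma(a)&\ge2\sum_k(\bar a_{k+1}-\bar a_k)^2+8\chi^{-2}\sum_k\hat a_k^2,\\
\Omega(a,c)&=2\sum_{0<k<\ell}\big[\hat c_k(\bar a_{k+1}-\bar a_{k-1})-\hat a_k(\bar c_{k+1}-\bar c_{k-1})\big],
\end{align*}
and the Cauchy-Schwarz inequality gives Eq.~(\ref{eq:chi}).

The ratio $f=p/p^\ast$ obeys $p_i^\ast\dot f_i=\sum_jT_{ij}(f_j-f_i)$. The rate $\sigma$ depends only on $T$ and $f$. It is homogeneous in $f$, so normalization is immaterial. Let $\sqrt f$ be initially the same on both lanes and affine in $k$, with $f_0=e^M$ and $f_\ell=1$. As $\ell\to\infty$,
\be
\sigma(0)=\sum_k(f_k-f_{k+1})\ln\frac{f_k}{f_{k+1}}\sim\frac{4(e^{M/2}-1)^2}{\ell}.
\ee

At fixed $\ell$, let $\delta\to0$ with $t/\delta$ fixed, and then let $t/\delta\to\infty$. The end values stay frozen, while the inner values become stationary. The current $\mathcal J=f_{k-1,+}-f_{k,-}$ is then independent of $k$, and $\sigma=\mathcal JM$. Stationarity at $(k,+)$ gives $f_{k-1,+}-f_{k,+}=\mathcal J/(1+\chi^2)$. Hence $e^M-1=\mathcal J[1+(\ell-1)/(1+\chi^2)]$. Letting $\ell\to\infty$, we find
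\be
R(M,\chi)\ge(1+\chi^2)\,\frac M4\coth\frac M4\ge(1+\chi^2)\max\{1,M/4\}. \label{eq:ladder}
\ee
For $\chi=0$ the same computation applies to a single lane with unit fluxes in both directions.

\section{\label{theory}Theory and results: Upper bounds}

The idea is to compare $p(t)$ with a second solution that is proportional to it within a fixed factor, and whose total speed is of the order of the initial activity. This companion accounts for the term $M$ in Eq.~(\ref{eq:main}). The bounded ratio of the two solutions is then analyzed one time scale at a time.

\subsection{Preliminaries}

We write $p=p(0)\neq p^\ast$ and $(g,v)=\sum_ig_iv_i$. Products, quotients and inequalities between vectors are entrywise. For a positive vector $b$, define
\be
\|g\|_b^2=\sum_ib_ig_i^2,\qquad \Gamma_b(g)=\sum_{i\ne j}w_{ij}b_j(g_i-g_j)^2 .
\ee
The seminorm $\sqrt{\Gamma_b}$ increases with $b$. From $(g,Wv)=\sum_{i\ne j}w_{ij}v_j(g_i-g_j)$ we get
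\be
\Gamma_b(g)=(g^2,Wb)-2\big(g,W(bg)\big). \label{eq:id}
\ee

We also use the Hellinger distance, $d(v,v')^2=\sum_i(\sqrt{v_i}-\sqrt{v_i'})^2$. It contracts under stochastic matrices, its square is convex, and
\be
d^2\le\|v-v'\|_1,\qquad d^2\le\sum_i\frac{(v_i-v_i')^2}{v_i+v_i'}\le2d^2. \label{eq:hell}
\ee

Fix $\lambda\ge3$. Let $D_\lambda\le D$ be the supremum (\ref{eq:D}) restricted to $1\le G\le\lambda$, and put
\be
\Delta=D_\lambda(0).
\ee
The symbol $\lesssim$ denotes inequality up to a constant that depends only on $\lambda$. For $|g|\le1$, insert $G=e^{(1\mp g)/4}$ in the definition of $\Delta$, and use $1-e^{-s}\ge s-s^2$ for $|s|\le1$. This gives
\be
2|(g,Wp)|\le8\Delta+\tfrac12\Gamma_p(g). \label{eq:test}
\ee

\subsection{A slow companion solution}

There is a vector $b(0)$ such that $p\le b(0)\le\lambda p$ and $\frac12\|Wb(0)\|_1\le\frac{\lambda}{\lambda-1}\Delta$. Indeed, the entries of $Wb$ sum to zero, so von Neumann's minimax theorem yields
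\be
\min_{p\le b\le\lambda p}\frac{\lambda-1}2\|Wb\|_1=\min_{p\le b\le\lambda p}\ \max_{1\le G\le\lambda}-(G,Wb)=\max_{1\le G\le\lambda}\ \min_{p\le b\le\lambda p}-(G,Wb). \label{eq:minimax}
\ee
Given $G$, the admissible choice $b=\lambda p/G$ makes $-(G,Wb)=\lambda\sum w_{ij}p_j(1-G_i/G_j)\le\lambda\Delta$. This proves the claim.

The propagator preserves order, contracts $\|\cdot\|_1$ and commutes with $W$. Hence $b(s)=e^{sW}b(0)$ satisfies, for all $s\ge0$,
\be
p(s)\le b(s)\le\lambda p(s),\qquad \|Wb(s)\|_1\le\frac{2\lambda}{\lambda-1}\Delta\le3\Delta. \label{eq:comp}
\ee

A first consequence is a speed limit, akin to an estimate of Donsker and Varadhan \cite{dv} but involving only the restricted activity:
\be
d\big(p(s),p(s')\big)^2\lesssim|s-s'|\,\Delta. \label{eq:speed}
\ee
By contraction it suffices to take $s'=0$. Put $B=b(s)+b(0)$ and $g=[p(s)-p]/B$, so that $|g|\le1$. Equations (\ref{eq:id}), (\ref{eq:test}) and (\ref{eq:comp}) give
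\be
\frac{d}{ds}\|g\|_B^2=2(g,Wp(s))-(g^2,Wb(s))=-\Gamma_B(g)+2(g,Wp)+(g^2,Wb(0))\le11\Delta .
\ee
Since $B\le\lambda[p(s)+p]$, we conclude that $d(p(s),p)^2\le\lambda\|g\|_B^2\le11\lambda s\Delta$.

\subsection{Splitting the entropy production}

From now on fix $t>0$, and write $b=b(t)$ and $r=p(t)/b$. Thus $1/\lambda\le r\le1$. We show that
\be
\sqrt{\sigma(t)}\le\sqrt{\tfrac{\lambda}{\lambda-1}(M+\ln\lambda)\,\Delta}+\sqrt{\lambda\,\Gamma_b(r)}. \label{eq:split}
\ee

The range of $k=\ln(b/p^\ast)$ is at most $M+\ln\lambda$. Therefore
\be
\sum_{i\ne j}w_{ij}b_j\,\phi(k_i-k_j)=-(k,Wb)\le\tfrac12(M+\ln\lambda)\|Wb\|_1. \label{eq:sigmab}
\ee
For a given transition let $s=k_i-k_j$ and $y=\ln(r_i/r_j)$. Its contribution to $\sigma(t)$ is $w_{ij}b_j\,r_j\phi(s+y)$, and
\be
r_j\phi(s+y)-r_j\phi(y)=r_i\phi(s)+(r_i-r_j)s=r_j\phi(s)+(r_i-r_j)(e^s-1).
\ee
For $s\ge0$ we use the middle expression and $s^2\le2\phi(s)$. For $s\le0$ we use the last one and $(e^s-1)^2\le2\phi(s)$. Moreover, $r_j\phi(y)\le r_j[\phi(y)+\phi(-y)]=(r_i-r_j)^2/r_i$. In both cases
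\be
r_j\phi(s+y)\le\Big(\sqrt{\phi(s)}+\sqrt\lambda\,|r_i-r_j|\Big)^2 .
\ee
Minkowski's inequality, with Eqs.~(\ref{eq:comp}) and (\ref{eq:sigmab}), now gives Eq.~(\ref{eq:split}).

\subsection{Decomposition into time scales}

We claim that, for every integer $J\ge2$ with $2^J\ge1+\chi^2$,
\be
\Gamma_b(r)\lesssim(J^2+M/J)\,\Delta. \label{eq:key}
\ee

For $\tau>0$, define a smoothed ratio $r^\tau$ by
\be
r^\tau_i-r_i=\frac{\tau}{b_i}\sum_{j\ne i}w_{ij}b_j\,(r_j^\tau-r_i^\tau).
\ee
This is the resolvent equation of a Markov generator. It has a unique solution, and $1/\lambda\le r^\tau\le1$. In terms of $v^\tau=br^\tau$ it reads
\be
Wv^\tau=b\,(r^\tau-r)/\tau+r^\tau Wb, \label{eq:res}
\ee
that is, $(1-\tau W)v^\tau=p(t)-\tau r^\tau Wb$. The matrix $(1-\tau W)^{-1}=\int_0^\infty e^{-s}e^{s\tau W}ds$ is stochastic. Hence $v^\tau$ lies within $\|\cdot\|_1$-distance $3\tau\Delta$ of $\int_0^\infty e^{-s}p(t+s\tau)\,ds$. By Eqs.~(\ref{eq:hell}), (\ref{eq:speed}) and convexity,
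\be
\|r^\tau-r\|_b^2\le4\,d\big(v^\tau,p(t)\big)^2\lesssim\tau\Delta. \label{eq:close}
\ee
Applying the Cauchy-Schwarz inequality to Eq.~(\ref{eq:res}), we obtain
\be
|g|\le1\quad\text{and}\quad\|g\|_b^2\lesssim\tau\Delta\qquad\Longrightarrow\qquad|(g,Wv^\tau)|\lesssim\Delta. \label{eq:rule}
\ee

With $\tau_m=2^{-m}t$, we split $r$ into a slow part, $J$ intermediate parts and a fast part:
\be
r=r^{t}+\sum_{m=1}^J\big(r^{\tau_m}-r^{2\tau_m}\big)+\big(r-r^{\tau_J}\big). \label{eq:dyadic}
\ee

{\it Intermediate parts.} For $g=r^\tau-r^{2\tau}$, Eqs.~(\ref{eq:id}), (\ref{eq:close}) and (\ref{eq:rule}) give
\be
\Gamma_b(g)=(g^2,Wb)-2(g,Wv^\tau)+2(g,Wv^{2\tau})\lesssim\Delta. \label{eq:mid}
\ee

{\it Slow part.} Put $B=b+b(0)$, $g^0=p/B$, $g^1=v^t/B$ and $g=g^1-g^0$. These three functions are bounded by $1$ in modulus, and $\|WB\|_1\le6\Delta$. Since $B\ge v^t+p$, Eqs.~(\ref{eq:hell}), (\ref{eq:speed}) and (\ref{eq:close}) give $\|g\|_b^2\le2d(v^t,p)^2\lesssim t\Delta$. Hence $|(g,Wv^t)|\lesssim\Delta$. By Eq.~(\ref{eq:id}),
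\begin{align*}
\Gamma_B(g^0)&=\big((g^0)^2,WB\big)-2(g^0,Wp),\\
\Gamma_B(g)&=(g^2,WB)-2(g,Wv^t)+2(g,Wp).
\end{align*}
In each line, Eq.~(\ref{eq:test}) bounds the last term by $8\Delta$ plus half the left-hand side. Both left-hand sides are therefore $\lesssim\Delta$, and so is $\Gamma_B(g^1)$. By Eq.~(\ref{eq:id}) again, $|(g^1,Wv^t)|\lesssim\Delta$.

The function $g'=r^t-2g^1=r^t[b(0)-b]/B$ satisfies $|g'|\le1$ and $\|g'\|_b^2\le\|b(0)-b\|_1\le3t\Delta$. So Eq.~(\ref{eq:rule}) applies to it. It follows that $|(r^t,Wv^t)|\lesssim\Delta$, and Eq.~(\ref{eq:id}) gives
\be
\Gamma_b(r^t)\lesssim\Delta. \label{eq:slow}
\ee

\subsection{The fast part: Complex times}

The asymmetry has played no role so far. Let $\tau=2^{-J}t$ and $g=r-r^\tau$, and consider the entire function
\be
\Phi(z)=\big(g,\ p(t+z)-p(t)\big).
\ee
By Eqs.~(\ref{eq:id}) and (\ref{eq:rule}), $\Gamma_b(g)\lesssim\Delta+|\Phi'(0)|$. We estimate $\Phi$ accurately on a short real interval, and crudely on a larger disk.

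For real $|s|\le\tau$, write $d=d(p(t+s),p(t))$. The inequality $|x'-x|\le2\sqrt x\,|\sqrt{x'}-\sqrt x|+(\sqrt{x'}-\sqrt x)^2$ gives
\be
|\Phi(s)|\le2\|g\|_b\,d+d^2\lesssim\tau\Delta. \label{eq:real}
\ee

For complex times we use the Hilbert norm $\|v\|_\ast^2=\sum_i|v_i|^2/p_i^\ast$. If $v=p^\ast(a+ic)$, the number $-\langle v,Wv\rangle_\ast$ has real part $[\Gamma(a)+\Gamma(c)]/2$ and imaginary part $\pm\Omega(a,c)$. Thus Eq.~(\ref{eq:chi}) is equivalent to the statement that the numerical range of $-W$ lies in the sector $|\mathrm{Im}|\le\chi\,\mathrm{Re}$. Consequently $e^{\zeta W}$ is a contraction for $|\arg\zeta|\le\pi/2-\arctan\chi$. Since $2^J\ge1+\chi^2$, this region contains the disk $|\zeta-t|\le\rho$, with $\rho=2^{-J/2}t$.

Let $f_\pm$ be the extreme values of $p/p^\ast$. Then $f_+/f_-=e^M$, and $f_-p^\ast\le p(s)\le f_+p^\ast$ for all $s\ge0$. By Eq.~(\ref{eq:speed}), the number $\omega=\max_{0\le s\le t}\|p(s)-p\|_\ast$ obeys $\omega^2\lesssim f_+t\Delta$. The average $\bar p=t^{-1}\int_0^tp(s)\,ds$ satisfies $\|\bar p-p\|_\ast\le\omega$ and $\|W\bar p\|_\ast\le\omega/t$. Comparing with $e^{\zeta W}\bar p$, we find on the disk
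\be
\|e^{\zeta W}p-p\|_\ast\le2\omega+|\zeta|\,\omega/t\le4\omega .
\ee
Also $\|g\|_{p^\ast}^2\le\|g\|_b^2/f_-\lesssim\tau\Delta/f_-$. Therefore
\be
|\Phi(z)|\le5\omega\|g\|_{p^\ast}\lesssim e^{M/2}\,2^{J/2}\,\tau\Delta,\qquad|z|\le\rho. \label{eq:complex}
\ee

Let $\Phi_N$ be the Taylor polynomial of $\Phi$ at $0$ of degree $N=\lceil M/(J\ln2)\rceil\ge1$. We have $\tau/\rho=2^{-J/2}\le1/2$. So Cauchy's estimates and Eq.~(\ref{eq:complex}) give, on $[-\tau,\tau]$,
\be
|\Phi-\Phi_N|\lesssim e^{M/2}2^{-JN/2}\,\tau\Delta\le\tau\Delta .
\ee
By Eq.~(\ref{eq:real}), $|\Phi_N|\lesssim\tau\Delta$ on that interval. Bernstein's inequality \cite{zygmund} states that $|\Phi_N'(0)|\le(N/\tau)\max_{[-\tau,\tau]}|\Phi_N|$. As $\Phi'(0)=\Phi_N'(0)$, we conclude that
\be
\Gamma_b(r-r^{\tau_J})\lesssim(1+M/J)\,\Delta. \label{eq:fast}
\ee
The triangle inequality for $\sqrt{\Gamma_b}$, applied to Eq.~(\ref{eq:dyadic}) with Eqs.~(\ref{eq:mid}), (\ref{eq:slow}) and (\ref{eq:fast}), proves Eq.~(\ref{eq:key}).

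We can now prove Eq.~(\ref{eq:main}). Choose $\lambda\ge3$ and $\eta>0$ such that $\theta=(1+\eta)\lambda/(\lambda-1)<1+\epsilon$. Squaring Eq.~(\ref{eq:split}) gives
\be
\sigma(t)\le\big[\theta(M+\ln\lambda)+C_{\lambda,\eta}(J^2+M/J)\big]\Delta .
\ee
Take $J=J_0+\lceil\log_2(1+\chi^2)\rceil$, where $J_0\ge2$ is so large that $\theta+C_{\lambda,\eta}/J_0\le1+\epsilon$. This yields Eq.~(\ref{eq:main}), even with $D_\lambda$ in place of $D$. The case $t=0$ follows by continuity. For $\epsilon=1$ we may take $\lambda=3$, so that
\be
\sigma(t)\le\big[2M+C\ln^2(2+\chi)\big]D_3(0). \label{eq:three}
\ee

\subsection{From activity back to entropy production}

We next compare $D_3$ and $\sigma$ at the same time. Let $\psi=\sqrt{p/p^\ast}$. Since $\phi(s)\ge(e^{s/2}-1)^2$, we have $\Gamma(\psi)\le\sigma$.

For $1\le G\le3$ put $V=\ln(G/\sqrt3)$, so that $|V|\le1$. As $\phi(s)\ge s^2/6$ for $|s|\le\ln3$, the sum in Eq.~(\ref{eq:D}) is at most $|(V,Wp)|-\Gamma_p(V)/6$. Furthermore,
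\be
(V,Wp)=\Omega(\psi V,\psi)+\sum_{i\ne j}T_{ij}\psi_j(\psi_j-\psi_i)(V_i-V_j).
\ee
Writing $\psi_iV_i-\psi_jV_j=\psi_j(V_i-V_j)+V_i(\psi_i-\psi_j)$, we see that $\sqrt{\Gamma(\psi V)}\le\sqrt{\Gamma_p(V)}+\sqrt{\Gamma(\psi)}$. Hence $|(V,Wp)|\le(1+\chi)\sqrt{\Gamma_p(V)\Gamma(\psi)}+\chi\Gamma(\psi)$. Maximizing over the value of $\Gamma_p(V)$,
\be
D_3\le\big[\tfrac32(1+\chi)^2+\chi\big]\Gamma(\psi)\le4(1+\chi^2)\,\sigma. \label{eq:back}
\ee
Together with Eq.~(\ref{eq:three}), this is the upper bound in Eq.~(\ref{eq:R}). The lower bound follows from Eq.~(\ref{eq:ladder}) and, for large $\chi$, Eq.~(\ref{eq:log}) of Appendix \ref{log}.

For the full activity, substitute $G=\psi e^V$ in Eq.~(\ref{eq:D}):
\be
D=\tfrac12\Gamma(\psi)+\sup_V\sum_{i\ne j}T_{ij}\psi_i\psi_j\big(1-e^{V_i-V_j}\big). \label{eq:Dpsi}
\ee
Under detailed balance the exponential can be replaced by a hyperbolic cosine, so $D=\Gamma(\psi)/2$. The inequality $(x^2-y^2)\ln(x^2/y^2)\ge4(x-y)^2$ then gives the familiar bound $D\le\sigma/4$. Equations (\ref{eq:main}) and (\ref{eq:ladder}) now imply $R(M,0)/M\to1/4$. They also show that the coefficient of $M$ in Theorem \ref{th:main} cannot be smaller than $1$. Optimality of the logarithm in that theorem is shown at the end of Appendix \ref{log}.

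\section{Additional topics}

\subsection{\label{dyn}Quasi-monotonicity of the dynamical activity}

Suppose that $w_{ij}>0$ whenever $w_{ji}>0$, and let $F=\max|\ln(T_{ij}/T_{ji})|$ be the largest steady force. Every positive steady current lies on a simple cycle of positive currents, so $F\le\mathcal A$. The monotone return proposed by Maes, Neto\v cn\'y and Wynants \cite{maes1} survives in the following form.

\begin{theorem}\label{th:D}
For a finite irreducible generator with bidirectional transitions, a strictly positive initial distribution and all $t\ge0$,
\be
D(t)\le C(1+F)(1+\chi^2)\big[M+\ln^2(2+\chi)\big]\,D(0).
\ee
\end{theorem}

By Theorem \ref{th:main}, it suffices to prove $D\le2(1+F)(1+\chi^2)\sigma$ at equal times. In Eq.~(\ref{eq:Dpsi}) write $s_{ij}=V_i-V_j$, $1-e^{s}=-s-\phi(s)$ and $\Theta=\sum T_{ij}\psi_i\psi_js_{ij}^2$. For $s\ge0$,
\be
T_{ij}\phi(s)+T_{ji}\phi(-s)\ge\frac{(T_{ij}+T_{ji})\,s^2}{5(1+F)} .
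\ee
This follows from $\phi(\pm s)\ge s^2/(2+s)$ when $s\le3(1+F)$, and from $\phi(s)\ge s^2e^{s/3}/2$ otherwise. Hence $\sum T_{ij}\psi_i\psi_j\phi(s_{ij})\ge\Theta/[5(1+F)]$.

Now take $a=\psi\sin kV$ and $c=\psi\cos kV$, with $k>0$. Then $\Omega(a,c)=\sum T_{ij}\psi_i\psi_j\sin ks_{ij}$ and $\Gamma(a)+\Gamma(c)\le\Gamma(\psi)+k^2\Theta$. Using Eq.~(\ref{eq:chi}) and $|x-\sin x|\le x^2/2$,
\be
\Big|\sum_{i\ne j}T_{ij}\psi_i\psi_js_{ij}\Big|\le\frac{\chi}{2k}\Gamma(\psi)+\frac{(1+\chi)k}{2}\,\Theta .
\ee
With $k=2/[5(1+F)(1+\chi)]$ the terms in $\Theta$ cancel, and
\be
D\le\big[\tfrac12+\tfrac54(1+F)\chi(1+\chi)\big]\Gamma(\psi)\le2(1+F)(1+\chi^2)\sigma .
\ee

\subsection{\label{linear}Close to equilibrium}

In the linear regime we can also determine the order of $R-1$. Let $R_0(\chi)=\lim_{M\to0}R(M,\chi)$.

\begin{theorem}\label{th:lin}
For all $\chi\ge0$,
\be
c\,\chi^2\ln^2(2+\chi)\le R_0(\chi)-1\le C\chi^2\ln^2(2+\chi).
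\ee
\end{theorem}

For small affinities, the relative increase of $\sigma$ in the linear regime is thus at most of order $\mathcal A^2$, uniformly in the separation of time scales.

The lower bound follows from Eqs.~(\ref{eq:ladder}) and (\ref{eq:log}). By Theorem \ref{th:R}, the upper bound needs proof only for $\chi\le1/4$. With $f=p/p^\ast$, Taylor's formula places $\sigma$ between $\Gamma(f)/2f_+$ and $\Gamma(f)/2f_-$. It is therefore enough to show that $\Gamma(f(t))\le(1+C\chi^2)\Gamma(f(0))$.

Subtract from $f$ its steady mean, and use the scalar product with weight $p^\ast$ on functions of zero mean. The evolution reads $\dot f=-S^{1/2}(1+\chi X)S^{1/2}f$, with $S$ positive definite, $X$ antisymmetric and $\|X\|\le1$. For $x=S^{1/2}f$ we have $\Gamma(f)=2\|x\|^2$. Absorbing $t$ into $S$, we must bound the norm of $E(\chi)$, where $E(\zeta)=e^{-S(1+\zeta X)}$.

For complex $|\zeta|\le1/2$ and $|\arg z|\le3\pi/4$, the operator $Y=(zS^{-1}+1+\zeta X)^{-1}$ has norm at most $(2^{-1/2}-1/2)^{-1}<5$. So $z[z+S(1+\zeta X)]^{-1}=1-Y(1+\zeta X)$ has norm at most $9$. The contour integral for the exponential, along $\arg z=\pm3\pi/4$ and the unit circle, gives $\|E(\zeta)\|\le C$. By Cauchy's estimates, $E(\chi)=e^{-S}+\chi E_1+O(\chi^2)$ and $\|E_1\|\le C$, with universal constants. Here
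\be
E_1=-\int_0^1e^{-(1-s)S}SXe^{-sS}ds .
\ee
Put $y=\|Se^{-S}x\|$. Then $|\langle e^{-S}x,E_1x\rangle|\le y\|x\|$. Also $\|e^{-S}x\|^2\le\|x\|^2-2y^2$, because $1+2s^2\le e^{2s}$ for $s\ge0$. Hence
\be
\|E(\chi)x\|^2\le\|x\|^2-2y^2+2\chi y\|x\|+C\chi^2\|x\|^2\le\big[1+(C+\tfrac12)\chi^2\big]\|x\|^2 .
\ee

\subsection{\label{fisher}Fisher information without curvature}

Because the constants do not depend on $n$, the bounds pass to diffusions. Let $L=\nabla^2-\nabla u\cdot\nabla$ on a compact connected Riemannian manifold without boundary, with $u$ smooth and invariant probability $\mu\propto e^{-u}$. The entropy production rate is the Fisher information $I(f)=\int|\nabla f|^2f^{-1}d\mu$.

\begin{theorem}\label{th:fisher}
In this setting, for every smooth $f>0$, $t\ge0$ and $\epsilon>0$,
\be
I(e^{tL}f)\le\frac14\Big[(1+\epsilon)\ln\frac{\max f}{\min f}+C_\epsilon\Big]I(f),
\ee
where $C_\epsilon$ does not depend on the manifold, its dimension or the potential.
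\end{theorem}

To see this, use the finite generators $\Pi L_\eta\Pi$ of Appendix \ref{finite}, which now obey detailed balance. Start them from $(\Pi\sqrt f)^2$, whose values lie between $\min f$ and $\max f$. As $\Pi\to1$, the initial activity tends to $-\langle\sqrt f,L_\eta\sqrt f\rangle$, which is at most $I(f)/4$ by the spectral theorem. Integrating Eq.~(\ref{eq:main}) bounds $H(t)-H(t')$ for $t'>t$. As $\Pi\to1$ and then $\eta\to0$, the solutions converge in $L^2(\mu)$ and stay between $\min f$ and $\max f$, so this bound passes to the limit. Divide by $t'-t$ and let $t'\downarrow t$.

\section{Conclusions and perspectives}

The counterexample of Polettini and Esposito rules out an exact principle of decreasing nonadiabatic entropy production. For finite irreducible master equations with positive initial data, we have shown that the principle holds up to a factor of order $(1+\chi^2)[M+\ln^2(2+\chi)]$, and that no smaller order is valid for all of them. The factor tends to one as $M$ and $\chi$ vanish. Conversely, by Eq.~(\ref{eq:oik}) and Theorem \ref{th:lin}, an increase of $\sigma$ observed in the linear regime bounds the largest affinity from below, with no knowledge of the rates.

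Our examples use many states, and they show optimality in $M$ and $\chi$. We do not claim that the bounds obtained by replacing $\chi$ with $\mathcal A$ or $n$ are optimal, nor that Theorem \ref{th:D} is. It would also be interesting to know whether $R(M,0)$ equals $(M/4)\coth(M/4)$ for every $M$. The two agree asymptotically as $M\to0$ and as $M\to\infty$.

Finally, the quantity $\min_{p\le b\le\lambda p}\|Wb\|_1$ of Eq.~(\ref{eq:minimax}) may be of independent use. The argument leading to Eq.~(\ref{eq:comp}) shows that it never increases, for any $\lambda\ge1$. Like the activity, it is computed from the instantaneous fluxes $w_{ij}p_j$, without knowing the steady state.

\appendix

\section{\label{finite}From linear dynamics to finite generators}

Let $A$ be a real square matrix whose symmetric part $S$ is positive definite. We say that $A$ has asymmetry at most $\chi$ if $|x\cdot(A-S)y|\le\chi\sqrt{(x\cdot Sx)(y\cdot Sy)}$ for all real $x,y$. We show that then, for all $M>0$, $t\ge0$ and $x\ne0$,
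\be
R(M,\chi)\ge\frac{x(t)\cdot Sx(t)}{x\cdot Sx},\qquad x(t)=e^{-tA}x. \label{eq:embed}
\ee

Let $\mu$ be the standard Gaussian measure in the variable $\xi$. It is invariant for the Ornstein-Uhlenbeck generator $Lf=\sum S_{kl}\partial_k\partial_lf-\xi\cdot A\nabla f$, and
\be
-\langle g,Lf\rangle=\int\nabla\bar g\cdot A\nabla f\,d\mu .
\ee
Hence the numerical range of $-L$ lies in the sector $|\mathrm{Im}|\le\chi\,\mathrm{Re}$; compare Ref.~\cite{chill}. On the linear functions $f=x\cdot\xi$, the generator acts as $x\mapsto-Ax$, and $-\langle f,Lf\rangle=x\cdot Sx$.

The Yosida approximation $L_\eta=[(1-\eta L)^{-1}-1]/\eta$ is a bounded Markov generator with a strictly positive jump kernel and the same invariant measure. It obeys the same sector condition, because $-\langle f,L_\eta f\rangle=-\langle g,Lg\rangle+\eta\|Lg\|^2$ for $g=(1-\eta L)^{-1}f$. On linear functions it acts as $-A(1+\eta A)^{-1}$, which tends to $-A$ as $\eta\to0$.

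Partition space into finitely many cells of positive measure, with indicators $1_i$, and let $\Pi$ be the conditional expectation on the cells. Set $p_i^\ast=\langle1_i,1_i\rangle$ and $T_{ij}=\langle1_i,L_\eta1_j\rangle$. These are the steady state and steady fluxes of an irreducible master equation, under which $p/p^\ast$ evolves by $\Pi L_\eta\Pi$. Compression does not enlarge the numerical range, so the asymmetry is at most $\chi$. Along refining partitions with $\Pi\to1$ strongly, the semigroups and quadratic forms converge to those of the bounded operator $L_\eta$.

Finally take $p=p^\ast(1+\delta\,\Pi f)$ with $f=x\cdot\xi$. As $\delta\to0$ the range of $h$ tends to zero, and
\be
\sigma(t)=-\delta^2\langle f_t,L_\eta f_t\rangle+O(\delta^3),\qquad f_t=e^{t\Pi L_\eta\Pi}\,\Pi f .
\ee
Letting $\delta\to0$, then $\Pi\to1$, then $\eta\to0$ proves Eq.~(\ref{eq:embed}).

\section{\label{log}Necessity of the logarithm}

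We prove that, for all $M>0$ and all $\chi$ above a universal threshold,
\be
R(M,\chi)\ge c\,\chi^2\ln^2\chi. \label{eq:log}
\ee
The construction uses Fej\'er's classical bounded polynomial with large partial sums \cite{zygmund},
\be
Q(z)=\sum_kq_kz^k=\frac18\sum_{k=1}^m\frac{z^{m+1-k}-z^{m+1+k}}{k}.
\ee
Since $|\sum_{k\le m}k^{-1}\sin k\vartheta|\le1+\pi/2$, we have $|Q|<1$ on the unit circle. By the Fej\'er-Riesz theorem there is a real polynomial $P$ with $|P|^2+|Q|^2=1$ on the circle. Let $U_k\in\mathbb R^2$ be the coefficient of $z^k$ in $(Q,P)$, and regard $U=(U_k)_{k\ge0}$ as a square-summable sequence. Let $Z$ be the backward shift, $(Zy)_k=y_{k+1}$. The identity on the circle says that $\|U\|=1$ and $U\cdot Z^kU=0$ for $k\ge1$.

The span $\mathcal V$ of the vectors $Z^kU$, $k\ge1$, is finite-dimensional, invariant under $Z$ and orthogonal to $U$. Put $v=ZU$, and let $Z^T$ be the forward shift on the full sequence space. For $y\in\mathcal V$,
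\be
v\cdot y=U\cdot(Z^Ty-y),\qquad y_0=(y-Z^Ty)_0,\qquad\|y-Z^Ty\|^2=2\,y\cdot(1-Z)y .
\ee
Consequently
\be
\max\big\{(v\cdot y)^2,\ |y_0|^2\big\}\le2\,y\cdot(1-Z)y. \label{eq:passive}
\ee

On $\mathcal V$, the operator $A_0=1+m^{-2}-Z$ has symmetric part at least $m^{-2}$ and antisymmetric part of norm at most $1$. Its asymmetry is thus at most $m^2$. We couple it to one slow variable, defining on $\mathbb R\oplus\mathcal V$
\be
A=\begin{pmatrix}\alpha^2&\alpha m^2v^T\\-\alpha m^2v&A_0\end{pmatrix},\qquad\alpha>0 .
\ee
The off-diagonal blocks are antisymmetric. By Eq.~(\ref{eq:passive}) they add at most $\sqrt2\,m^2$ to the asymmetry, which is therefore at most $3m^2$.

Start from $x=(1/\alpha,0)$, so that $x\cdot Sx=1$, and write $x(t)=(\beta(t)/\alpha,\,y(t))$. Then
\be
\dot\beta=-\alpha^2(\beta+m^2v\cdot y),\qquad\dot y=m^2\beta v-A_0y .
\ee
As $\alpha\to0$ we get $\beta\to1$ and $y(t)\to m^2\int_0^te^{-sA_0}v\,ds$. Expanding $e^{sZ}$, the first component of $y_0(t)$ tends to $m^2\Lambda$, where
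\be
\Lambda=\sum_{k\ge1}q_k\int_0^te^{-s/m^2}\,\frac{e^{-s}s^{k-1}}{(k-1)!}\,ds .
\ee

Choose $t=m+1$. Dropping the factor $e^{-s/m^2}$ changes $\Lambda$ by at most $tm^{-2}\sum|q_k|=o(1)$. What remains is the expectation of $\sum_{k\le\nu}q_k$, where $\nu$ is a Poisson variable of mean $m+1$. For $\nu=m+1+j$ this partial sum is at least $\frac18\sum_{|j|<k\le m}k^{-1}\ge0$. By Chebyshev's inequality, $|j|\le2\sqrt{m+1}$ with probability at least $3/4$. Hence $\Lambda\ge c\ln m$ for large $m$. Equations (\ref{eq:embed}) and (\ref{eq:passive}) give $R(M,3m^2)\ge m^4\Lambda^2/2$. Taking $m=\lfloor\sqrt{\chi/3}\rfloor$ proves Eq.~(\ref{eq:log}).

The same examples show that the logarithm in Theorem \ref{th:main} is optimal. The sum in Eq.~(\ref{eq:D}) is concave in $V=\ln G$ and vanishes for constant $V$. At $p=p^\ast$ it is strictly negative on the set of $V$ with range $\ln3$, which is compact modulo constants. For a fixed generator this remains true for $p$ close enough to $p^\ast$, and then $D=D_3$ by concavity. The limit $\delta\to0$ in Appendix \ref{finite} is taken at fixed generator. So Eq.~(\ref{eq:back}) applies to $D(0)$, and these examples have $\sigma(t)\ge c\,D(0)\ln^2\chi$ with $M$ arbitrarily small.

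\end{document}
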